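\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{One-Shot Wyner--Ziv Compression of a Uniform Source in Uniform Noise:\\ The Exact Trade-off Above a Threshold Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-shot compression of a uniform source on $[0,1]$ under absolute error. Only the decoder observes the source plus uniform noise of width $\alpha\le 1/2$, modulo one, and the rate is the entropy of the encoder output. \"Ulger and Erkip gave upper and lower bounds on the entropy--distortion function of this problem. We determine the function exactly for every $\alpha<1/2$ and every distortion up to an explicit threshold, and show that the threshold is sharp for our formula. For $\alpha=1/K$ with an integer $K\ge3$, this covers all rates from $\log K$ upward. For $\alpha=1/2$ we cover all rates above $\log 5$. We also prove a converse that holds at all rates. In the limit $\alpha\to0$ it is tight at each rate $\log N$ with integer $N\ge2$, and it gives the leading term at low rates.
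\end{abstract}

\section{Introduction}

The theorems of Slepian and Wolf \cite{SW} and of Wyner and Ziv \cite{WZ} describe what a decoder gains from side information (SI) that the encoder cannot see. Both rely on long blocks. Many practical compressors instead quantize one sample at a time and entropy code the index. Their limit is the entropy--distortion function, the least entropy of a quantizer output that meets a distortion target.

Without SI, Gy\"orgy and Linder \cite{GL} found this function for a uniform source. The optimal quantizer is \emph{biuniform}: all cells have the same size, except possibly one smaller cell. Results of this kind now serve as benchmarks for neural compressors \cite{WB,BWB}. With SI at the decoder, good cells are disconnected, and learned compressors do find such cells \cite{OBE}. Design algorithms \cite{TLB} and a high-rate theory with ideal Slepian--Wolf coding \cite{RM} are available, but neither gives an exact converse over all partitions at a finite rate.

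\"Ulger and Erkip \cite{UE} posed the problem for a uniform source whose SI is corrupted by uniform noise. Their upper bound comes from a periodic biuniform quantizer, and their lower bound from revealing the SI to the encoder. The two bounds do not meet. To our knowledge they are the best available for this model.

We close the gap above a threshold rate, where we prove that the quantizer of \cite{UE} is optimal among all measurable encoders (Theorem~\ref{thm:exact}). We then give a converse for all rates (Theorem~\ref{thm:conv}). For small noise and rates $\log N$, it is matched by periodic quantizers that allow the decoder some ambiguity (Theorem~\ref{thm:small}).

Our main step bounds the distortion of an arbitrary cell by a weighted count of the pairs of its points that the SI can confuse. Graphs of confusable pairs go back to Witsenhausen \cite{Wit}. We estimate the count with Tur\'an's theorem \cite{Tur}, in the probabilistic form developed by Katona \cite{Kat}. The closest combinatorial work is that of Antoniuk and Reiher \cite{AR}, who found the asymptotic minimum of the unweighted count over subsets of given density in a long interval. The cell inequality in Theorem~\ref{thm:conv} is a weighted counterpart of their result, and we prove it directly.

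Section~\ref{sec:sys} sets up the model, Section~\ref{sec:main} contains the results, and Section~\ref{sec:disc} gives examples and open cases. Three longer proofs are in the appendices.

\section{System Model}\label{sec:sys}

Fix $\alpha\in(0,1/2]$. Let $X\sim\mathrm{Unif}[0,1]$ and $Z\sim\mathrm{Unif}[-\alpha/2,\alpha/2]$ be independent, and let $Y=X+Z \pmod 1$.

\begin{defn}[\cite{UE}]
A code is a pair of measurable maps $f:[0,1]\to\mathbb N$ and $g:\mathbb N\times[0,1]\to\R$. Its entropy $H(f)$ is the entropy of the probabilities $p_i=\mathbb P[f(X)=i]$, and its distortion is $D=\E|X-g(f(X),Y)|$. The entropy--distortion function with decoder-only SI is
\[
H_{SI}(\Delta)=\inf\{H(f): D\le\Delta\}.
\]
Letting $f$ depend on $Y$ and replacing $H(f)$ by $H(f|Y)$ defines the conditional function $H_C(\Delta)$.
\end{defn}

We write $h$ for the binary entropy function. For $t\ge0$ put
\begin{align*}
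\varphi(t)&=\tfrac14\bigl(1-(1-t)_+^2\bigr), & a(t)&=\textstyle\int_0^t\varphi,\\
\sigma(t)&=t\varphi'(t)=\tfrac12t(1-t)_+, & b(t)&=\textstyle\int_0^t\sigma .
\end{align*}
On $[0,1]$ we have $a(t)=t^2/4-t^3/12$ and $b(t)=t^2/4-t^3/6$.

For $p\in(0,1]$, the biuniform vector with parameter $p$ has $\lfloor1/p\rfloor$ entries equal to $p$ and one entry $q=1-\lfloor1/p\rfloor p$. Its entropy
\[
R(p)=-\lfloor1/p\rfloor p\log p-q\log q
\]
is continuous and strictly decreasing. This vector majorizes every probability vector with entries at most $p$, so
\begin{equation}\label{eq:major}
\max_i p_i\le p\quad\Longrightarrow\quad H(f)\ge R(p).
\end{equation}

It is convenient to multiply all lengths by $K=1/\alpha\ge2$, which need not be an integer. The source then lies on the circle $\R/K\mathbb Z$. Given the SI, it is uniform on a \emph{window} $[y,y+1]$, and $y$ is uniform on the circle. We view a cell $A$ as a $K$-periodic subset of $\R$, with $|A|$ and $\int_A$ taken over one period. Put $W=|A|$, $\Gamma=K-W$, and
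\[
F(x)=\int_0^x\one_A,\qquad m(y)=F(y+1)-F(y).
\]
The \emph{cost} of the cell is
\[
E(A)=\int_0^K\min_{\hat x}\int_y^{y+1}\one_A(x)\,|x-\hat x|\,dx\,dy .
\]
Every code, with cells $A_i$ of measure $Kp_i$, satisfies
\begin{equation}\label{eq:cells}
D\ge\alpha^2\sum_iE(A_i).
\end{equation}
Only windows that wrap around need comment. Reducing two points of a window modulo $K$ either keeps their distance $u\le1$ or changes it to $K-u\ge u$. The inverse of this reduction therefore extends to a 1-Lipschitz map $\pi:\R\to\R$, and $|(x\bmod K)-\hat x|\ge|x-\pi(\hat x)|$ on the window.

\section{Main Results}\label{sec:main}

We begin with the known bounds, which we use only for comparison. For an integer $J\ge1$ let
\[
\Delta_J(p)=\alpha^2J\Bigl[\lfloor1/p\rfloor\,a\Bigl(\frac p{\alpha J}\Bigr)+a\Bigl(\frac q{\alpha J}\Bigr)\Bigr].
\]
Let $H^U$ be the entropy--distortion function of $X$ without SI, and let $\breve H^U$ be its convex envelope. The envelope interpolates linearly between the points $(1/(4N),\log N)$.

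\begin{thm}[{\cite[Thm.~3 and Cor.~2]{UE}}]\label{thm:known}
For $0<p<1-\alpha$ and $J=\lfloor(1-p)/\alpha\rfloor$, we have $H_{SI}(\Delta_J(p))\le R(p)$. For all $\Delta>0$, we have $H_{SI}(\Delta)\ge\breve H^U(\Delta/\alpha)$.
\end{thm}

\subsection{Rates Above the Threshold}

Define
\[
L=\lceil1/\alpha\rceil-1,\qquad \theta=1-\alpha L\in(0,\alpha].
\]
Thus $L$ is the largest number of points on the circle with pairwise distances greater than one. The function $\Delta_L$ is continuous and strictly increasing, because $q/(\alpha L)<1$. For $p\le\theta$ it equals
\[
\Delta_L(p)=\frac{\lfloor1/p\rfloor p^2+q^2}{4L}-\frac{\lfloor1/p\rfloor p^3+q^3}{12\alpha L^2}.
\]

\begin{thm}[Exact Entropy--Distortion Function]\label{thm:exact}
If $\alpha<1/2$, then for all $p\in(0,1]$,
\[
H_{SI}(\Delta_L(p))\ge R(p),
\]
with equality if and only if $p\le\theta$. If $\alpha=1/2$, then $H_{SI}(\Delta_L(p))=R(p)$ for all $p<1/5$.
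\end{thm}

The proof uses five lemmas. The first computes the cost of a periodic cell, including one whose gaps are shorter than a window.

\begin{lem}\label{lem:per}
Let $A$ consist of intervals of length $w$ repeated with period $T$, where $T\ge1$ and $T>w$. Put $s=(1+w-T)_+$. Then the cost of $A$, with $y$ running over one period $T$, is $a(w)+b(s)$.
\end{lem}
\begin{proof}
If each interval were decoded separately, the cost would be $\frac14\int_\R|[0,w]\cap[y,y+1]|^2dy=a(w)$. A window meets two intervals only if $s>0$, and it never meets three. Since $s\le w$, the two pieces have lengths $x$ and $s-x$ with $0<x<s$. They are separated by a gap of length $1-s$, and together they cost $s^2/4+(1-s)\min(x,s-x)$. Subtracting $(x^2+(s-x)^2)/4$ and integrating over $x$ gives $b(s)$.
\end{proof}

The second lemma removes the decoder from the problem.

\begin{lem}\label{lem:pair}
Every measurable cell satisfies
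\[
E(A)\ge\int_A\varphi(m(x))\,dx.
\]
\end{lem}
\begin{proof}
For $y<t<y+1$ put $l=F(t)-F(y)$ and $r=F(y+1)-F(t)$. The best $\hat x$ is a median, so the minimum in $E(A)$ equals $\int_y^{y+1}\min(l,r)\,dt$. Hence
\[
E(A)=\int_0^Ke(t)\,dt,\qquad e(t)=\int_{t-1}^t\min(l,r)\,dy .
\]
Let $P$ be the set of pairs $(x,x')\in A^2$ with $x<x'<x+1$. Integrals over $P$ are taken with $x$ in one period. In a fixed window, the integral of $\min(l,r)$ over $t\in A$ is $m(y)^2/4$. Therefore
\begin{equation}\label{eq:inA}
\int_Ae=\frac14\int_0^Km^2=\frac12\iint_P\bigl(1-(x'-x)\bigr).
\end{equation}

Now fix $t\notin A$ and consider the pairs in $P$ with $x<t<x'$. First take those with $F(x')-F(t)\le F(t)-F(x)$. For fixed $x=y\in A$, the admissible $x'$ have measure $\min(l,r)$. These pairs thus have measure at most $e(t)$. The remaining pairs also have measure at most $e(t)$, as we see by fixing $x'=y+1$ instead. Integrating over $t\notin A$ gives
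\[
\int_{A^c}e\ge\frac12\iint_P\bigl(x'-x-F(x')+F(x)\bigr).
\]
Adding this to \eqref{eq:inA}, we obtain
\[
E(A)\ge\frac12\iint_P\bigl(1-F(x')+F(x)\bigr)=\int_A\Bigl(\frac m2-\frac{m^2}4\Bigr).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:turan}
Every measurable cell satisfies $E(A)\ge L\,a(W/L)$.
\end{lem}
\begin{proof}
Let $S$ be a subset of the circle with positive measure, and draw $k$ independent uniform points from it. Join two points if their circular distance is at most one. Since $K\le L+1$, this graph has no independent set of size $L+1$. Tur\'an's theorem says that such a graph has at least $k(k-L)/(2L)$ edges. Taking expectations and letting $k\to\infty$ gives
\[
\int_S|S\cap[x,x+1]|\,dx\ge\frac{|S|^2}{2L}.
\]
As in Landau's condition for tournament scores \cite{Lan}, we apply this to the points of low degree, $S=\{x\in A:m(x)<\ell\}$. Since $S\subseteq A$,
\begin{equation}\label{eq:G}
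G(\ell):=\int_A(\ell-m)_+\le\ell|S|-\frac{|S|^2}{2L}\le\frac{L\ell^2}2 .
\end{equation}
Let $w=\min(W/L,1)$. For all $t\ge0$,
\[
\varphi(t)\ge\varphi(w)-\varphi'(w)(w-t)_+-\frac12\int_0^w(\ell-t)_+\,d\ell,
\]
with equality for $t\le w$. Lemma~\ref{lem:pair} then yields
\begin{equation}\label{eq:Gint}
E(A)\ge\varphi(w)W-\varphi'(w)G(w)-\frac12\int_0^wG .
\end{equation}
By \eqref{eq:G}, the right side is at least $\varphi(w)W-Lb(w)$, which equals $L\,a(W/L)$.
\end{proof}

Tur\'an's theorem does not account for the room needed between the intervals of a cell. The next lemma does.

\begin{lem}\label{lem:level}
Let $M(\ell)=|\{x\in A:m(x)<\ell\}|$ and $V(\ell)=\int_0^\ell M(t)\,dt/t$. For $0<\ell<1$,
\[
V(\ell)+\frac{1-\ell}{\ell}M(\ell)\le\Gamma .
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:level}.
\end{proof}

It remains to optimize over the cell probabilities. Biuniform minimizers are familiar from \cite{GL,HT}. The usual argument needs $\varphi(e^u)$ to be convex in $u$, which fails here once $e^u>1/2$.

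\begin{lem}\label{lem:ent}
Suppose that $1\le\beta\le3/2$ and $0<p\le1$, or that $\beta=2$ and $0<p\le1/5$. Among probability vectors with entropy at most $R(p)$, the biuniform vector with parameter $p$ minimizes $\sum_ia(\beta p_i)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:ent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Achievability.} For $p\le\theta$ we use the code of \cite{UE}. Starting at $0$, cut the circle into $L$ periods of length $K/L$, and split each period in the proportions of the biuniform vector. Every cell has gaps of length at least $K(1-p)/L\ge1$. No interval contains $0$ in its interior, so median decoding attains equality in \eqref{eq:cells}. By Lemma~\ref{lem:per}, the distortion is $\Delta_L(p)$.

\emph{Converse.} Put $\beta=1/(\alpha L)$. By \eqref{eq:cells} and Lemma~\ref{lem:turan},
\begin{equation}\label{eq:sum}
D\ge\alpha^2L\sum_ia(\beta p_i).
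\end{equation}
If $\alpha<1/2$, then $L\ge2$ and $\beta\le(L+1)/L\le3/2$. If $\alpha=1/2$, then $\beta=2$. A code with $H(f)<R(p)$ has $H(f)\le R(p')$ for some $p'>p$, and we can take $p'\le1/5$ when $\alpha=1/2$. Lemma~\ref{lem:ent} gives $D\ge\Delta_L(p')>\Delta_L(p)$.

\emph{Sharpness.} Let $\alpha<1/2$ and $\theta<p_0<p$. By \eqref{eq:major}, a code with $H(f)<R(p_0)$ has a cell of probability greater than $p_0$. For this cell, $\Gamma\le\kappa L$ with $\kappa=(1-p_0)/(1-\theta)<1$. Lemma~\ref{lem:level} gives
\[
G(\ell)=\int_0^\ell M\le\frac{\kappa}{1-\ell}\cdot\frac{L\ell^2}{2},
\]
which improves \eqref{eq:G} for $\ell<1-\kappa$. In \eqref{eq:Gint} we have $w\ge\min(\beta\theta,1)$. So \eqref{eq:sum} improves by some $\epsilon>0$ that depends only on $\alpha$ and $p_0$.

Choose $p'\in(p_0,p)$ with $\Delta_L(p')+\epsilon>\Delta_L(p)$. By Lemma~\ref{lem:ent}, every code with $H(f)\le R(p')$ has $D>\Delta_L(p)$. Hence $H_{SI}(\Delta_L(p))\ge R(p')>R(p)$.
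\end{proof}

\begin{cor}\label{cor:gap}
For every $\alpha\in(0,1/2]$, as $\Delta\to0$,
\begin{align*}
H_{SI}(\Delta)&=\log\frac1{4L\Delta}+o(1),\\
H_{SI}(\Delta)-H_C(\Delta)&\to\log\frac1{1-\theta}>0 .
\end{align*}
\end{cor}
\begin{proof}
As $p\to0$, we have $\Delta_L(p)\sim p/(4L)$ and $R(p)=\log(1/p)+o(1)$. This gives the first line.

For the second, we show that $H_C(\Delta)=\log(\alpha/(4\Delta))+o(1)$. Given $Y$, a cell of conditional probability $x$ contributes at least $\alpha x^2/4$ to the distortion, so Jensen's inequality gives the lower bound. For the upper bound, cut each window into $N$ equal arcs, with one more cut at $0$ if needed. The entropy is at most $\log(N+1)$ and the distortion is at most $\alpha/(4N)$.
\end{proof}

\subsection{A Converse for All Rates}

At lower rates it can pay to make the gaps of a cell shorter than a window. To describe the best overlap, for $w\in(0,1]$ let $s=s(w)\in(0,1/4]$ solve
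\begin{equation}\label{eq:sw}
(1-s)\sigma(s)=\int_s^w\sigma .
\end{equation}
This equation reads $3w^2-2w^3=6s-9s^2+4s^3$. So $s(w)$ is unique and increasing, with $s(w)<w$ and $s(1)=1/4$. Define the convex function
\begin{equation}\label{eq:c}
c(p)=\sup_{0<w\le1}\bigl\{p\,\varphi(w)-(1-p)\,\sigma(s(w))\bigr\},
\end{equation}
and put $\delta(p)=c(p)/p$.

Differentiating \eqref{eq:sw} gives $\frac{d}{dw}\sigma(s(w))=\sigma(w)/(1-s)$. The expression in \eqref{eq:c} therefore has derivative $\varphi'(w)[p-(1-p)w/(1-s)]$. For $0<p\le4/7$ the supremum is attained where
\begin{equation}\label{eq:pw}
p=\frac{w}{w+1-s}.
\end{equation}
For $p\ge4/7$ it is attained at $w=1$. That choice gives, for every $p$,
\begin{equation}\label{eq:line}
c(p)\ge\tfrac14-\tfrac{11}{32}(1-p),
\end{equation}
with equality for $p\ge4/7$.

\begin{thm}[Converse for All Rates]\label{thm:conv}
For every $\alpha\in(0,1/2]$, every code satisfies
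\begin{equation}\label{eq:conv}
D\ge\alpha\sum_ic(p_i).
\end{equation}
If $0<p\le1/3$ or $p=1/2$, then $H(f)\le\log(1/p)$ implies $D\ge\alpha\delta(p)$, and $H_{SI}(\alpha\delta(p))\ge\log(1/p)$.
\end{thm}
\begin{proof}
Fix $w$ and $s=s(w)$. By Lemma~\ref{lem:pair}, and since $V'=M/\ell$ almost everywhere,
\[
E(A)\ge\varphi(w)W-\int_0^w\varphi'M=\varphi(w)W-\int_0^w\sigma V' .
\]
We claim that the last integral is at most $\sigma(s)\Gamma$.

On $[s,w]$ put $\eta(\ell)=(1-\ell)^{-1}\int_\ell^w\sigma$, which extends smoothly to $\ell=1$ when $w=1$. Then $\eta(s)=\sigma(s)$, $\eta(w)=0$ and $\sigma=\eta-(1-\ell)\eta'$. The function
\[
(1-\ell)^2\eta'(\ell)=\int_\ell^w\sigma-(1-\ell)\sigma(\ell)
\]
vanishes at $s$ and is nonpositive at $w$. Its derivative is $-(1-\ell)\sigma'(\ell)$, so it decreases for $\ell<1/2$ and increases afterwards. Hence $\eta'\le0$ on $[s,w]$. Integration by parts and Lemma~\ref{lem:level} give
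\begin{align*}
\int_s^w\sigma V'&=-\sigma(s)V(s)+\int_s^w(-\eta')\bigl(V+(1-\ell)V'\bigr)\\
&\le\sigma(s)\bigl(\Gamma-V(s)\bigr).
\end{align*}
Also $\int_0^s\sigma V'\le\sigma(s)V(s)$, because $\sigma$ increases on $[0,s]$. This proves the claim.

Taking the supremum over $w$ gives $E(A)\ge Kc(W/K)$, and \eqref{eq:conv} follows from \eqref{eq:cells}. The remaining statements are proved in Appendix~\ref{app:tan}.
\end{proof}

The function $c$ is attained by periodic cells. Indeed, \eqref{eq:sw} and the identity $a(w)+b(w)=w\varphi(w)$ give
\begin{equation}\label{eq:attain}
a(w)+b(s)=w\varphi(w)-(1-s)\sigma(s).
\end{equation}
By Lemma~\ref{lem:per}, intervals of length $w$ with gaps $1-s$ thus have cost $c(p)$ per unit length, with $p$ as in \eqref{eq:pw}. For $4/7\le p<1$, the same holds for intervals of length at least one with gaps $3/4$.

By \eqref{eq:inA}, a cell of density $p$ costs at least $p^2/4$ per unit length, so $c(p)\ge p^2/4$. Without SI, intervals of lengths $p_i$ give distortion $\sum_ip_i^2/4$. Thus \eqref{eq:conv} implies $H_{SI}(\Delta)\ge H^U(\Delta/\alpha)$, and it is never weaker than the converse in Theorem~\ref{thm:known}.

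\begin{thm}[Small Noise]\label{thm:small}
Let $\delta_N=\delta(1/N)$.
\begin{enumerate}
\item For every integer $N\ge2$ and every $\alpha\in(0,1/2]$,
\[
\log N\le H_{SI}(\alpha\delta_N)\le\log N+h(\alpha).
\]
\item The lower and upper limits of $H_{SI}(\alpha(1/4-\epsilon))$ as $\alpha\to0$ are both
\[
\Bigl(\frac{32}{11}+o(1)\Bigr)\epsilon\log\frac1\epsilon\qquad\text{as }\epsilon\to0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Take finitely many lengths $w_i$ with sum $T\ge1$, and label the real line periodically by intervals of these lengths. For a fixed shift $\tau$, the encoder sends the label of $KX+\tau$ and the flag $\one\{X<\alpha\}$. If the window wraps around, the flag tells on which side of $0$ the source lies. The decoder can therefore recover $X+Z$ without reduction modulo one. It then uses the median rule for the labeling of the line.

Average over $\tau\in[0,T)$. By Lemma~\ref{lem:per}, some shift has
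\begin{equation}\label{eq:ach}
D\le\frac\alpha T\sum_i\bigl[a(w_i)+b\bigl((1+w_i-T)_+\bigr)\bigr].
\end{equation}
For every shift, label $i$ has probability within $\alpha T$ of $w_i/T$. The flag adds at most $h(\alpha)$ to the entropy.

For part 1, take $N$ intervals of length $w$, where $w$ solves \eqref{eq:pw} with $p=1/N$. Then $T=w+1-s\ge1$, and by \eqref{eq:attain} the bound \eqref{eq:ach} equals $\alpha\delta_N$. The label has entropy at most $\log N$. The lower bound is Theorem~\ref{thm:conv}.

For part 2, suppose that $D\le\alpha(1/4-\epsilon)$. Then \eqref{eq:conv} and \eqref{eq:line} give $p_i\le1-32\epsilon/11$ for all $i$. By \eqref{eq:major}, $H(f)\ge h(32\epsilon/11)$ for small $\epsilon$.

Conversely, fix an integer $k\ge1$ and define $u$ by $\epsilon=(\frac{11}{32}-\frac3{16k})u$. For $u\le3/7$, take $T=3/(4u)$, one interval of length $T-3/4\ge1$, and $k$ intervals of length $3/(4k)$. The long interval contributes $\alpha c(1-u)$ to \eqref{eq:ach}, and the short ones contribute at most $3\alpha u/(16k)$ in total. So $D\le\alpha(1/4-\epsilon)$. As $\alpha\to0$, the entropy tends to $h(u)+u\log k$. Now let $\epsilon\to0$ and then $k\to\infty$.
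\end{proof}

\section{Illustrations and Discussion}\label{sec:disc}

Let $\alpha=1/K$ with an integer $K\ge3$. Then $L=K-1$ and $\theta=1/K$, so Theorem~\ref{thm:exact} gives $H_{SI}(\Delta)$ for
\[
0<\Delta\le\frac{3K-4}{12K(K-1)^2}.
\]
For $K=4$ and $K=32$, the two cases plotted in \cite{UE}, these are all rates from $2$ and $5$ bits upward. For example, $H_{SI}(1/54)=2$ bits when $K=4$, while the converse in Theorem~\ref{thm:known} gives $1.77$ bits.

By Corollary~\ref{cor:gap}, hiding the SI from the encoder costs $\log(K/(K-1))$ in the high-rate limit. For $\alpha=1/2$ the cost is one bit, which is the entire high-rate benefit of the SI. The biuniform formula also needs some further restriction at $\alpha=1/2$. Three intervals of lengths $1/2,1/4,1/4$ have entropy $1.5$ bits and distortion $13/192\approx0.0677$. The biuniform quantizer with that entropy has distortion about $0.0682$.

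\begin{table}[h]
\centering
\caption{Normalized distortion $\Delta/\alpha$ at rate $\log N$ as $\alpha\to0$}
\label{tab}
\begin{tabular}{c|ccc}
$N$ & Converse of \cite{UE} & Exact value $\delta_N$ & Code of \cite{UE}\\ \hline
2 & 0.1250 & $2^{-8/3}\approx0.1575$ & 0.1667\\
3 & 0.0833 & 0.1007 & 0.1042\\
4 & 0.0625 & 0.0727 & 0.0741
\end{tabular}
\end{table}

Table~\ref{tab} illustrates the small-noise limit, where neither bound of Theorem~\ref{thm:known} is tight. At one bit, the code of Theorem~\ref{thm:small} alternates two labels on intervals of length $2^{-1/3}\alpha$. The decoder is then sometimes unsure which interval contains the source, but the shorter intervals more than compensate.

Some cases remain open. For fixed $\alpha$, we do not determine $H_{SI}$ at rates below the range of Theorem~\ref{thm:exact}. We also do not determine the small-noise limit at rates other than $\log N$, apart from its leading term near zero. Our converses treat each cell separately, whereas cells of different sizes prefer different periods and must still tile the circle. We expect that a full solution has to account for this constraint.

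\begin{thebibliography}{99}
\bibitem{SW} D. Slepian and J. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp. 471--480, 1973.
\bibitem{WZ} A. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp. 1--10, 1976.
\bibitem{GL} A. Gy\"orgy and T. Linder, ``Optimal entropy-constrained scalar quantization of a uniform source,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~7, pp. 2704--2711, 2000.
\bibitem{WB} A. B. Wagner and J. Ball\'e, ``Neural networks optimally compress the sawbridge,'' in \emph{Data Compression Conf.}, 2021, pp. 143--152.
\bibitem{BWB} S. Bhadane, A. B. Wagner, and J. Ball\'e, ``Do neural networks compress manifolds optimally?'' in \emph{IEEE Inf. Theory Workshop}, 2022, pp. 582--587.
\bibitem{OBE} E. Ozyilkan, J. Ball\'e, and E. Erkip, ``Neural distributed compressor discovers binning,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
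\bibitem{TLB} Z. Tu, T. J. Li, and R. S. Blum, ``On scalar quantizer design with decoder side information,'' in \emph{Conf. Inf. Sciences and Systems}, 2006, pp. 224--229.
\bibitem{RM} D. Rebollo-Monedero, S. Rane, A. Aaron, and B. Girod, ``High-rate quantization and transform coding with side information at the decoder,'' \emph{Signal Processing}, vol.~86, 2006.
\bibitem{UE} O. K. \"Ulger and E. Erkip, ``One-shot Wyner--Ziv compression of a uniform source,'' arXiv:2405.01774, 2024.
\bibitem{Wit} H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~5, pp. 592--593, 1976.
\bibitem{Tur} P. Tur\'an, ``On an extremal problem in graph theory'' (in Hungarian), \emph{Mat. Fiz. Lapok}, vol.~48, pp. 436--452, 1941.
\bibitem{Kat} G. O. H. Katona, ``Inequalities for the distribution of the length of random vector sums,'' \emph{Theory Probab. Appl.}, vol.~22, no.~3, pp. 450--464, 1978.
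\bibitem{AR} S. Antoniuk and C. Reiher, ``Sets and partitions minimising small differences,'' arXiv:2410.23868, 2024.
\bibitem{Lan} H. G. Landau, ``On dominance relations and the structure of animal societies: III,'' \emph{Bull. Math. Biophys.}, vol.~15, pp. 143--148, 1953.
\bibitem{HT} P. Harremo\"es and F. Tops{\o}e, ``Inequalities between entropy and index of coincidence derived from information diagrams,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~7, pp. 2944--2960, 2001.
\bibitem{dB} C. de Boor, ``Divided differences,'' \emph{Surveys Approx. Theory}, vol.~1, pp. 46--69, 2005.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

We first show that every measurable cell satisfies
\begin{equation}\label{eq:valley}
\int_{\{m<\ell\}}m\ge\ell M(\ell),\qquad0<\ell<1.
\end{equation}
If $m<\ell$ everywhere, this reads $W\ge\ell W$. Otherwise, since $m$ is continuous, $\{m<\ell\}$ is a disjoint union of arcs $(y_1,y_2)$ with $m(y_1)=m(y_2)=\ell$. Fix one arc, normalize $F(y_1)=0$, and put $z=F(y_2)$. It suffices to show that $\int_{y_1}^{y_2}m\ge\ell z$. Recall that $0\le F'\le1$.

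Suppose that $z\le\ell$. On the arc, $m(y)$ is the sum of the nonnegative terms $\ell-F(y)$ and $F(y+1)-\ell$. Multiplying them by $F'(y)$ and $F'(y+1)$, respectively, can only decrease them. Hence
\[
\int_{y_1}^{y_2}m\ge\Bigl(\ell z-\frac{z^2}2\Bigr)+\frac{z^2}2=\ell z .
\]

Suppose that $z>\ell$. The function $F$ rises by exactly $\ell$ on each of $[y_1,y_1+1]$ and $[y_2,y_2+1]$. Hence
\begin{align*}
\int_{y_1}^{y_2}m&=\int_{y_2}^{y_2+1}F-\int_{y_1}^{y_1+1}F\\
&\ge\Bigl(z+\frac{\ell^2}2\Bigr)-\Bigl(\ell-\frac{\ell^2}2\Bigr)\\
&=\ell z+(z-\ell)(1-\ell)\ge\ell z.
\end{align*}
This proves \eqref{eq:valley}.

Now put $\chi=\ell-m+(1-\ell)\one_A$, so that $\int_0^K\chi=\ell\Gamma$. Applying \eqref{eq:valley} to the complement of $A$ at level $1-\ell$ gives $\int_{\{m>\ell\}}\chi\ge0$. Also $\chi\ge0$ on $\{m=\ell\}$. Thus $\int_{\{m<\ell\}}\chi\le\ell\Gamma$, that is,
\[
\int_0^K\Bigl(1-\frac m\ell\Bigr)_++\frac{1-\ell}\ell M(\ell)\le\Gamma .
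\]
Finally, \eqref{eq:valley} and Fubini's theorem give
\[
V(\ell)\le\int_0^\ell\frac{dt}{t^2}\int_{\{m<t\}}m\le\int_0^K\Bigl(1-\frac m\ell\Bigr)_+ .
\]
The lemma follows.

\section{Proof of Lemma~\ref{lem:ent}}\label{app:ent}

Merging the tail of a countable vector does not increase its entropy, and it changes the objective by an arbitrarily small amount. So we may fix a finite length, and then a minimizer exists. Along the biuniform vectors, the entropy decreases and the objective increases with the parameter. It therefore suffices to show that the minimizer is biuniform.

Let $t_i=\beta p_i$ be its positive scaled entries, and assume that they are not all equal. The gradients of the two constraints are then independent. The first-order conditions say that all $t_i$ are zeros of
\[
\psi(t)=\varphi(t)-\lambda\ln t-\mu
\]
for some multipliers $\lambda\ge0$ and $\mu$. Of two distinct entries the smaller is below one, so their values under $\varphi$ differ. Hence $\lambda>0$, and the entropy constraint is active.

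If $t_i=t_j=r$ with $i\ne j$, then raising one entry and lowering the other is tangent to both constraints. The second-order condition gives $\psi'(r)\ge0$, that is, $\sigma(r)\ge\lambda$. Since $\psi(0^+)=+\infty$, a repeated value $r$ is either a double zero of $\psi$ or has another zero to its left.

\emph{Claim.} If $u_1\le u_2<u_3$ are zeros of $\psi$, with $\psi'(u_2)=0$ in the case $u_1=u_2$, then $\Sigma=u_1+u_2+u_3>3/2$.

We may assume that $u_2<1$. The function
\[
k(t)=\lambda\ln t+\mu-t/2+t^2/4
\]
equals $-\psi$ on $(0,1]$ and is at least $-\psi$ elsewhere. So the second divided differences of $k(t)$ and $tk(t)$ at $u_1,u_2,u_3$ are nonnegative. By the Hermite--Genocchi formula \cite{dB}, the second divided difference of a smooth function $v$ is $\frac12\E v''(\xi)$. Here $\xi$ is a convex combination of the nodes with weights uniform on the simplex, so $\E\xi=\Sigma/3$. We obtain
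\[
\lambda\,\E\xi^{-2}\le\tfrac12,\qquad 1\le\lambda\,\E\xi^{-1}+\Sigma/2 .
\]
Jensen's inequality gives
\[
\lambda\,\E\xi^{-1}\le\frac{\E\xi^{-1}}{2\,\E\xi^{-2}}\le\frac1{2\,\E\xi^{-1}}<\frac\Sigma6 .
\]
Thus $1<2\Sigma/3$, which proves the claim.

\emph{Case $\beta\le3/2$.} The entries sum to at most $3/2$, so the claim excludes three distinct values. It also excludes two values $r<r'$ with $r$ repeated, because $2r+r'\le3/2$. The minimizer is therefore biuniform.

\emph{Case $\beta=2$.} The entropy is at least $\log5$ and the entries are not all equal, so there are at least six of them. We have $t\psi'=\sigma-\lambda$, and $\{\sigma\ge\lambda\}$ is an interval. So $\psi$ has at most one zero in this interval and at most one on each side of it. Only the zero in the interval can be repeated. Hence one value $r$ occurs at least four times, with at most one smaller entry and at most one larger entry.

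Suppose that there is a larger entry $r'$. Then $4r+r'\le2$, and the claim gives $2r+r'>3/2$. So $r<1/4$ and $r'>1$. It follows that
\[
\frac{(1-r)^2}4=\varphi(r')-\varphi(r)=\lambda\ln\frac{r'}r\le\sigma(r)\ln\Bigl(\frac2r-4\Bigr).
\]
With $z=1/r>4$, this says $(z-1)/2\le\ln(2z-4)$. That fails at $z=4$, and the left side grows faster for $z>4$. So there is no larger entry, and the minimizer is biuniform.

\section{Completion of the Proof of Theorem~\ref{thm:conv}}\label{app:tan}

Entropies here are in nats, and $H=H(f)$. For $p\le1/3$ or $p=1/2$, we show that $H\le\ln(1/p)$ implies $\sum_ic(p_i)\ge\delta(p)$, with strict inequality if $H<\ln(1/p)$. By \eqref{eq:conv}, this gives both remaining statements.

\emph{Step 1: convexity in $\ln p$.} For $p\le1/2$ let $w$ and $s$ be given by \eqref{eq:sw} and \eqref{eq:pw}, and put $v=1-s$. From \eqref{eq:c} we get $c'(p)=\varphi(w)+\sigma(s)$, and so
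\[
\lambda(p):=p\,\delta'(p)=\frac{\sigma(s)}p=\frac12\Bigl(sv+\frac{sv^2}w\Bigr).
\]
Using $dw/ds=v(1-2s)/(w(1-w))$, we find
\[
\frac{d\lambda}{ds}=\frac{v(1-2s)}{2w}\Bigl[\frac wv+\frac{1-3s}{1-2s}-\frac{sv^2}{w^2(1-w)}\Bigr].
\]
The first two terms in the bracket sum to at least $w+1/2$. By \eqref{eq:sw}, $sv^2\le w^2/2-w^3/3$. The last term is therefore at most $(1/2-w/3)/(1-w)$, which is below $w+1/2$ for $0<w<5/6$. At $p=1/2$ we have $w=v=2^{-1/3}<5/6$. Hence $\lambda$ increases on $(0,1/2]$, and $\delta$ is convex in $\ln p$ there.

We need the following values, rounded to five decimals. At $p=1/2$,
\[
\varphi(w)=0.23936,\quad c'(1/2)=0.32123,\quad\delta_2=0.15749 .
\]
At $p=1/3$ we have $v=2w$ and $15v^3-9v^2=4$. This gives $v=0.91707$ and
\[
\delta_3=0.10065,\qquad\lambda_3:=\lambda(1/3)=0.11407 .
\]

\emph{Step 2: the case $p\le1/3$.} We claim that
\begin{equation}\label{eq:tan}
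\delta(x)\ge\delta(p)+\lambda(p)\ln(x/p),\qquad0<x\le1 .
\end{equation}
For $x\le1/2$ this follows from Step 1. For $x\ge1/2$, take $w=2^{-1/3}$ in \eqref{eq:c} to get
\[
\delta(x)\ge\varphi(w)-\sigma(s)\frac{1-x}{x}.
\]
This bound is concave in $\ln x$ and exact at $x=1/2$, so it suffices to compare it with \eqref{eq:tan} at $x=1$. There it exceeds $0.239$. The right side of \eqref{eq:tan} at $x=1$ increases with $p$, so it is at most $\delta_3+\lambda_3\ln3<0.227$. This proves \eqref{eq:tan}.

Setting $x=p_i$, multiplying by $p_i$ and summing gives
\[
\sum_ic(p_i)\ge\delta(p)+\lambda(p)\bigl(\ln(1/p)-H\bigr),
\]
as required.

\emph{Step 3: the case $p=1/2$.} Order the probabilities decreasingly. If $H\le\ln2$, then $u=1-p_1\le1/2$, and the inequality is strict if $H<\ln2$.

Suppose first that $u\le0.4$. Apply \eqref{eq:line} to $p_1$, and apply \eqref{eq:tan} with $p=1/3$ to the other entries. Then
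\begin{align*}
\sum_ic(p_i)\ge{}&\tfrac14-\tfrac{11}{32}u+(\delta_3+\lambda_3\ln3)u\\
&-\lambda_3\bigl(\ln2+(1-u)\ln(1-u)\bigr).
\end{align*}
The right side is concave in $u$. It exceeds $0.170$ at $u=0$ and $0.158$ at $u=0.4$, so it exceeds $\delta_2$ throughout.

Now let $u=1/2-x$ with $0\le x<0.1$, and write $p_2=u(1-t)$. Let $H'$ be the entropy of $(p_i/u)_{i\ge2}$. The ratio $(\ln2-h(1/2-x))/x^2$ increases with $x$, so
\[
uH'\le\ln2-h(u)\le2.014\,x^2 ,
\]
and $H'<0.0504$. We have $H'\ge-\ln(1-t)$, which gives $t<1/2$, and we have $H'\ge h(t)$. Since $h(0.009)>0.0513$, it follows that $t<0.009$. By concavity, $h(t)\ge5.7t$. Hence $ut\le0.354\,x^2$ and $p_2>1/3$.

On $[1/3,1/2]$, Step 1 gives $c''=\lambda/p+\lambda'\ge2\lambda_3$. We have $p_1=1/2+x$ and $p_2=1/2-x-ut$. Convexity at $p_1$ and Taylor's theorem at $p_2$ yield
\begin{align*}
c(p_1)+c(p_2)&\ge2c(1/2)-c'(1/2)\,ut+\lambda_3x^2\\
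&\ge\delta_2+(0.1140-0.3213\cdot0.354)\,x^2 .
\end{align*}
The coefficient of $x^2$ is positive, and the other terms $c(p_i)$ are nonnegative. So $\sum_ic(p_i)\ge\delta_2$, with strict inequality when $x>0$. This completes the proof.

\end{document}
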